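# Escape Times Govern Approximate Value Invariance in Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning often shares value estimates between states related by an approximate symmetry. The general guarantees for this practice multiply the symmetry mismatch by the effective horizon $1/\beta$. We show that the horizon can be replaced by an *escape time*: the longest discounted time for which the controlled process can stay in a set that is disjoint from its own image. For a group with escape time $T_G$, the amplification is at most $2T_G/(1+\beta T_G)$. For a single transformation with escape time $T_g$, it is at most $\sqrt{2T_g/\beta}$, and we find the best possible factor. No ergodicity is required. For policy evaluation, $T_G$ determines the worst-case amplification of every invariant diffusion within a factor of four. For invariant, uniformly elliptic control systems with bounded coefficients, the amplification is either bounded independently of $\beta$ or exactly $1/\beta$, according to whether the orbits have uniformly bounded diameter. The upper bounds extend to nonsmooth values, degenerate noise and discrete time.

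## 1 Introduction

Symmetry lets a reinforcement learning (RL) agent reuse at one state what it has learned at another. In practice, rewards and dynamics are only approximately symmetric. The error of this reuse then depends on how strongly a small mismatch is amplified in the optimal value.

Zhang, Yu and Lan [1, Theorem 4.2] study this question for uniformly elliptic controlled diffusions with discount rate $\beta$. If a group preserves the generator up to $\varepsilon_{\mathcal L}$ and the reward up to $\varepsilon_r$, and if $V^\star\in C^2$, they prove

$$
\|V^\star\circ g-V^\star\|_\infty\le \frac{\delta}{\beta},\qquad \delta:=\varepsilon_r+\varepsilon_{\mathcal L}\|V^\star\|_{C^2}. \tag{1}
$$

The corresponding factor $1/(1-\gamma)$ appears in discrete time, for approximate homomorphisms [2] and for approximately or partially equivariant RL [3, 4].

General perturbation theory addresses two limitations of (1) separately. Jakobsen and Karlsen [5] treat nonsmooth solutions of degenerate equations, with bounds that diverge as $\beta\to0$. Marchi [6] obtains estimates uniform in $\beta$ for uniformly elliptic equations on a torus. Like mixing-time bounds for Markov decision processes (see [7]), these rely on ergodicity of the whole system.

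Our approach uses the group law, which general perturbation theory does not see. An identity between four values of $V^\star$ shows that the set where $V^\star-V^\star\circ g$ is large is disjoint from one of its images. It therefore suffices to accumulate the mismatch until the process leaves that set. Under the hypotheses of (1), on a state space without boundary, we prove

$$
\|V^\star\circ g-V^\star\|_\infty\le\min\left\{\frac{2T_G}{1+\beta T_G},\ \sqrt{\frac{2T_g}{\beta}}\right\}\delta ,
\qquad T_g\le T_G\le\frac1\beta .
$$

This always implies (1). For elliptic or kinetic noise and uniformly Lipschitz transformations, the factor is $O(\beta^{-1/2})$ when $g$ moves states a bounded distance. It is $O(1)$ when the orbits have uniformly bounded diameter, even if the process is transient. We prove matching lower bounds, remove the $C^2$ hypothesis, and obtain the same improvement of the value bound in [3, Theorem 1].

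Several ideas have earlier relatives. The $\beta^{-1/2}$ rate parallels zero–two laws and Mineka's coupling [8, 9]. Lyons and Sullivan [10] exploit transformations of bounded displacement to study harmonic functions. Our two-sided bound resembles the equivalence between mixing times and hitting times of large sets [11, 12]. Theorem 4.3 adapts reflection coupling [13], which Conforti [14] has applied to controlled diffusions.

## 2 Preliminaries

**Controlled Diffusions and Generators.** Let $\mathcal S=\mathbb R^d/\Gamma$, where $\Gamma$ is a discrete subgroup, possibly $\{0\}$. This allows both Euclidean and angular coordinates. We write $|x-y|$ for the flat distance. Consider

$$
ds_t=b(s_t,a_t)\,dt+\Sigma(s_t,a_t)\,dW_t,\qquad 
\mathcal L^af=b\cdot\nabla f+\tfrac12\operatorname{tr}(Q\nabla^2f),\qquad Q=\Sigma\Sigma^\top .
$$

The following assumption holds for all diffusions in this paper.

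**Assumption 2.1 (Lipschitz data).** The action space $\mathcal A$ is a compact metric space. The functions $b,\Sigma,r$ are continuous and $L$-Lipschitz in $s$, with $L\ge1$ and the Frobenius norm on $\Sigma$. The reward $r$ is bounded.

A *control* consists of a filtered probability space, a Brownian motion, and a progressively measurable $\mathcal A$-valued process. We write

$$
V(s)=V^\star(s)=\sup_{\text{controls}}\mathbb E_s\int_0^\infty e^{-\beta t}r(s_t,a_t)\,dt,
\qquad I(\tau)=\int_0^\tau e^{-\beta t}dt .
$$

Any term carrying the factor $e^{-\beta\tau}$ is zero on $\{\tau=\infty\}$.

**Dynamic Programming.** We use the following standard facts [15, 16]. The function $V$ is bounded and uniformly continuous, and it is the unique bounded viscosity solution of $\beta V=\sup_a\{r+\mathcal L^aV\}$. For every control and every initial state, possibly random,

$$
M_t=\int_0^te^{-\beta u}r(s_u,a_u)\,du+e^{-\beta t}V(s_t) \tag{2}
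$$

is a bounded continuous supermartingale.

**Group Actions and Mismatch.** A group $G$ acts on $\mathcal S$ by $C^2$ diffeomorphisms and on $\mathcal A$ by homeomorphisms. We write $gs$ and $ga$ for these actions, and set

$$D(g)=\|V\circ g-V\|_\infty .$$

**Definition 2.2 (Approximate value-preserving structure [1]).** Let $\mathcal F\subseteq C^2(\mathcal S)$ and $\|f\|_{C^2}=\|f\|_\infty+\|\nabla f\|_\infty+\|\nabla^2f\|_\infty$. The action is $(\varepsilon_{\mathcal L},\varepsilon_r)$-approximate if, for all $g,s,a$ and $f\in\mathcal F$,

$$
|\mathcal L^a(f\circ g)(s)-(\mathcal L^{ga}f)(gs)|\le\varepsilon_{\mathcal L}\|f\|_{C^2},
\qquad |r(gs,ga)-r(s,a)|\le\varepsilon_r .
$$

The dynamics are *invariant* if the first difference vanishes for all $f\in C^2$. The *smooth regime* means that Definition 2.2 holds, $V\in\mathcal F$, and the number $\delta$ in (1) is finite. In this regime, the Bellman equation at $gs$ gives

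$$
r(s,a)+\mathcal L^a(V\circ g)(s)-\beta V(gs)\le\delta\qquad\text{for all }g,s,a. \tag{3}
$$

Our proofs in the smooth regime use $\delta$ only through (3).

## 3 Escape Times and Stability of the Optimal Value

We define the escape time, show that it controls value non-invariance, and prove that the resulting bounds are optimal. All proofs are in Appendix C.

### 3.1 The Escape Time of a Transformation

**Definition 3.1 (Escape time).** An open set $E\subseteq\mathcal S$ is *$g$-displaced* if $E\cap gE=\emptyset$. With $\tau_E=\inf\{t\ge0:s_t\notin E\}$, define

$$
T_g=\sup\mathbb E_s\,I(\tau_E),\qquad T_G=\sup_{g\in G}T_g .
$$

The first supremum is over $g$-displaced sets, initial states and controls.

Escape times do not depend on the reward, and $T_g=T_{g^{-1}}\le1/\beta$. If $g$ moves some state, a small ball is displaced, so $T_g>0$.

### 3.2 From Escape Times to Approximate Value Invariance

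**Theorem 3.2 (Escape times replace the horizon).** In the smooth regime the following hold.

(a) For the whole group,
$$
\sup_{g\in G}D(g)\le\frac{2T_G}{1+\beta T_G}\,\delta .
$$

(b) Let $g$ act on $\mathcal S$ with order $N\in\{2,3,\dots,\infty\}$. Define $z\in[0,1)$ by $2z/(1+z^2)=1-\beta T_g$, and put $z^\infty=0$. For integers $0<k<N$,
$$
D(g^k)\le\frac{(1-z^k)(1-z^{N-k})}{\beta\,(1+z^N)}\,\delta . \tag{4}
$$
In particular, $D(g)\le\min\{(N-1)T_g,\sqrt{2T_g/\beta}\}\,\delta$.

The factors in (a) and (4) are strictly smaller than $1/\beta$ unless the relevant escape time equals $1/\beta$. For a reflection, the bound is $T_g\delta$. Taking the midpoint of the range of $V$ on each orbit shows that some invariant critic is within $T_G\delta$ of $V$.

### 3.3 Optimality

For invariant dynamics, define the *amplification* $H_G$ as the least constant such that $\sup_gD(g)\le H_G\varepsilon_r$ for every bounded continuous reward that is uniformly Lipschitz in $s$ and has mismatch at most $\varepsilon_r$.

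**Theorem 3.3 (Matching lower bounds).**

(a) For all invariant dynamics, $H_G\le2T_G/(1+\beta T_G)$. If $\mathcal A$ is a single point, then
$$
\frac{T_G}{2-\beta T_G}\le H_G\le\frac{2T_G}{1+\beta T_G}.
$$

(b) For every $\beta>0$, $T\in(0,1/\beta)$ and $N\in\{2,\dots,\infty\}$, there are uniformly elliptic invariant dynamics and a transformation $g$ of order $N$ with $T_g=T$ for which the factor in (4) cannot be lowered for any $k$, even among smooth rewards. The case $N=3$ shows the same for Theorem 3.2(a).

The two sides in (a) differ by a factor of at most four. For policy evaluation, the escape time is therefore the correct scale for each individual diffusion and group.

## 4 From Noise to Horizon-Free Invariance

We now give conditions on the coefficients under which the improvement changes the order in $\beta$.

### 4.1 Elliptic and Kinetic Noise

We consider two classes of dynamics.

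- **(Ell)** The coefficients $b,\Sigma$ are bounded and $Q\succeq\lambda I$ for some $\lambda>0$. This is the class assumed in [1].
- **(Kin)** The matrix $\Sigma$ is constant and $b(s,a)=As+\Sigma f(s,a)$, where $f$ is bounded and Borel, $A\Gamma=\{0\}$, and $[\Sigma,A\Sigma,\dots,A^{d-1}\Sigma]$ has rank $d$. This includes systems with noise only in the velocities.

Let $\ell_g=\sup_s|gs-s|$ and $\ell_G=\sup_g\ell_g$.

**Theorem 4.1 (Bounded displacement implies bounded escape time).** Assume (Ell) or (Kin), and let every element of $G$ be $J$-Lipschitz on $\mathcal S$. For each $\rho<\infty$ there is $C_\rho$, independent of $\beta$ and $r$, such that $T_g\le C_\rho$ whenever $\ell_g\le\rho$. Hence, in the smooth regime,

$$
D(g)\le\sqrt{2C_\rho/\beta}\;\delta\quad\text{if }\ell_g\le\rho,
\qquad\qquad
\sup_gD(g)\le2C_\rho\,\delta\quad\text{if }\ell_G\le\rho .
$$

Under (Ell), the Lipschitz hypothesis is automatic if the covariance mismatch $\varepsilon_Q$ of Section 5 is finite, because $\lambda\|\nabla g\|_{\rm op}^2\le\sup\|Q\|_{\rm op}+\varepsilon_Q$.

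**Corollary 4.2 (Dichotomy).** Assume (Ell) and invariant dynamics, with any action space. If $\ell_G<\infty$, then $\sup_{\beta>0}H_G<\infty$. If $\ell_G=\infty$, then $H_G=1/\beta$ for every $\beta$.

On a torus, the first alternative can also be derived from [6]. Here the state space need not be compact.

### 4.2 Noise Along a Lie Generator

When the noise dominates an infinitesimal generator, the constant is explicit and independent of the drift and the dimension. For $P\in(0,\infty]$ and $\kappa=\sqrt{\beta/2}$, put

$$
\varphi_P(\theta)=\frac{(1-e^{-\kappa\theta})(1-e^{-\kappa(P-\theta)})}{\beta\,(1+e^{-\kappa P})}.
$$

This is the bounded solution of $\beta\varphi-2\varphi''=1$ on $(0,P)$ that vanishes at the finite endpoints.

**Theorem 4.3 (Sharp bound along a flow).** In the smooth regime, let $(g_\theta)_{\theta\in\mathbb R}$ be a smooth one-parameter subgroup with vector field $X$. Suppose $X(s)X(s)^\top\preceq Q(s,a)$ for all $s,a$. Let $P$ be a period of the flow, or $P=\infty$. Then, for $0<\theta<P$,

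$$
D(g_\theta)\le\varphi_P(\theta)\,\delta\le\min\left\{\frac{\theta(P-\theta)}4,\ \frac{\theta}{\sqrt{2\beta}}\right\}\delta .
$$

The factor $\varphi_P(\theta)$ is best possible for all $\beta,P,\theta$.

### 4.3 Large Orbits and Confinement

Rotations of Euclidean space have $\ell_G=\infty$. Under confinement they still admit a horizon-free bound at each state.

**Theorem 4.4 (Pointwise bound).** Assume the smooth regime and the hypotheses of Theorem 4.1, and suppose each orbit is bounded. Let $\Psi\in C^2(\mathcal S)$ be nonnegative, with $\mathcal L^a\Psi\le-1$ for all $a$ outside a compact set. Then, with $C$ independent of $\beta$ and $r$,

$$
|V(gs)-V(s)|\le\big(C+\max\{\Psi(s),\Psi(gs)\}\big)\,\delta .
$$

## 5 Guarantees Without Smoothness

**Viscosity solutions.** Define the following mismatches, with suprema over $g,s,a$ and with $O$ ranging over orthogonal matrices:

$$
\begin{aligned}
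\varepsilon_b&=\sup|(\mathcal L^ag)(s)-b(gs,ga)|,\\
\varepsilon_Q&=\sup\|\nabla g(s)Q(s,a)\nabla g(s)^\top-Q(gs,ga)\|_F,\\
\varepsilon_\Sigma&=\sup\min_O\|\nabla g(s)\Sigma(s,a)-\Sigma(gs,ga)O\|_F .
\end{aligned}
$$

Here $\mathcal L^a$ acts on the coordinates of $g$. Let $\omega$ be a concave nondecreasing modulus of continuity of $V$, with $\omega(0)=0$. Such a modulus exists under Assumption 2.1.

**Theorem 5.1 (Stability for nonsmooth values).** Suppose the reward mismatch is at most $\varepsilon_r$. Put $\varepsilon=\varepsilon_b+\varepsilon_\Sigma$ and $\bar\delta=\varepsilon_r+\varepsilon+25L^2\omega(\varepsilon/L)$. Under Assumption 2.1 alone,

$$
D(g)\le2\bar\delta\,\min\Big\{1+T_G,\ \sqrt{(1+T_g)(1+1/\beta)}\Big\}.
$$

Theorem 4.4 also holds outside the smooth regime, with $\bar\delta$ in place of $\delta$.

If Definition 2.2 holds with $\mathcal F\supseteq C_c^\infty(\mathcal S)$, then $\varepsilon\le C(\varepsilon_{\mathcal L}+\sqrt{\varepsilon_{\mathcal L}})$. If, in addition, $Q$ has constant rank and its nonzero eigenvalues are at least $\lambda>0$, then $\varepsilon\le C(1+\lambda^{-1/2})\varepsilon_{\mathcal L}$. Here $C$ depends only on $\mathcal S$.

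Both (Ell) and (Kin) satisfy the rank condition. In these classes, a Lipschitz value function therefore suffices for a bound linear in $\varepsilon_{\mathcal L}$.

**A discrete-time analogue.** Consider a Borel Markov decision process with bounded reward, discount $\gamma$ and kernel $\mathsf P$, on which $G$ acts by Borel bijections. Suppose its optimal value $V$ is Borel and solves the Bellman equation. Set $\beta=1-\gamma$ and $I(\tau)=\sum_{t<\tau}\gamma^t$, define $T_g$ using Borel sets, and put

$$
\delta=\varepsilon_r+\gamma\sup_{g,s,a}\Big|\int V\circ g\;d\mathsf P(\cdot|s,a)-\int V\,d\mathsf P(\cdot|gs,ga)\Big| .
$$

**Theorem 5.2 (Discrete time).** With these conventions, the bounds of Theorem 3.2 hold. For finite state and action spaces with invariant transitions, both inequalities of Theorem 3.3(a) hold if $|\mathcal A|=1$, and also for any action set if $|G|=2$.

The quantity $\delta$ is at most the numerator in [3, Theorem 1], where the factor is $1/(1-\gamma)$.

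## 6 Conclusion

The sensitivity of the optimal value to broken symmetry is controlled by the time needed to leave a set disjoint from its image. This time never exceeds the effective horizon, and it can stay bounded in systems that do not mix. The resulting bounds strengthen (1), have optimal constants, and extend to viscosity solutions and discrete time. Examples and limitations appear in Appendices A and B.

## A Running Example: Noise in the Velocities

Let $dp=v\,dt$ and $dv=(f(p,v,a)-\nu v)\,dt+\sigma\,dW$, where $f$ is bounded and Lipschitz and $\nu,\sigma>0$. This system satisfies (Kin) and is not elliptic. If $p_1$ is an angle and $G$ rotates it, Theorems 4.1 and 5.1 give $D(g)\le C\bar\delta$ for every $\beta$. The other position coordinates may drift to infinity. If $G$ instead translates a Euclidean position coordinate, each fixed $g$ satisfies $D(g)\le C_g\beta^{-1/2}\bar\delta$ for $\beta\le1$.

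For planar rotations, take $p,v\in\mathbb R^2$ and add the restoring force $-p$. The drift matrix $A$ is then stable, so $A^\top\Pi+\Pi A=-I$ has a positive definite solution. For $c>\|\Pi\|_{\rm op}$, the function $\Psi=c\log(1+s^\top\Pi s)$ satisfies the hypothesis of Theorem 4.4. Hence $|V(gs)-V(s)|\le C\bar\delta\log(2+|s|)$ for every $\beta$.

## B Limitations

"Horizon-free" refers to the amplification factor. When the dynamics are mismatched, $\delta$ and $\bar\delta$ involve the regularity of $V$, which may depend on $\beta$, as it does in (1). The constants in Theorems 4.1 and 4.4 may grow quickly with the dimension and the drift. For general controlled diffusions we prove the upper bounds and Corollary 4.2, but we do not claim the factor-four equivalence. Domains with boundary conditions, which [1] also allows, are not treated.

## C Proofs

### C.1 Proof of Theorem 3.2

Put $u_g=V-V\circ g$ and $n(g)=\sup_su_g(s)$. Then $D(g)=\max\{n(g),n(g^{-1})\}$. Also $n(g)\ge0$, because $\sum_{j<k}u_g(g^js)=V(s)-V(g^ks)$ is bounded in $k$.

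Call a pair $(\delta,\zeta)$ of nonnegative numbers *admissible* if, for all $g,s$, all controls and all stopping times $\tau\le\infty$,

$$
\mathbb E_s\Big[\int_0^\tau e^{-\beta t}r(s_t,a_t)\,dt+e^{-\beta\tau}V(gs_\tau)\Big]\le V(gs)+\zeta+\delta\,\mathbb E_sI(\tau). \tag{5}
$$

In the smooth regime, $(\delta,0)$ is admissible. Indeed, by (3) and Itô's formula, $\int_0^te^{-\beta u}(r-\delta)\,du+e^{-\beta t}V(gs_t)$ is a bounded local supermartingale, and optional stopping applies.

By (2), the return $\mathbb E_sM_\infty$ of any control is at most $\mathbb E_sM_\tau$. Combine this with (5) and maximize over controls. For every open set $E$, we obtain

$$
u_g(s)\le\zeta+\sup_{\text{controls}}\mathbb E_s\big[\delta I(\tau_E)+e^{-\beta\tau_E}u_g(s_{\tau_E})\big]. \tag{6}
$$

The choice $E=\mathcal S$ gives $n(g)\le\zeta+\delta/\beta$.

**Lemma C.1 (Midpoint inequality).** Let $(\delta,\zeta)$ be admissible. For $g,h\in G$, put $m=\frac12\big(n(gh)+n(gh^{-1})\big)$. Then

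$$
n(g)\le m+T_h(\delta-\beta m)^++\zeta .
$$

*Proof.* For every $s$,

$$
\begin{aligned}
u_g(s)+u_g(hs)&=V(s)-V(gs)+V(hs)-V(ghs)\\
&=u_{gh}(s)+u_{gh^{-1}}(hs)\le2m .
\end{aligned}
$$

The open set $E=\{u_g>m\}$ therefore never contains both $s$ and $hs$, so it is $h$-displaced. On $\{\tau_E<\infty\}$ we have $u_g(s_{\tau_E})\le m$. Since $e^{-\beta\tau}=1-\beta I(\tau)$, inequality (6) gives

$$
u_g(s)\le\zeta+m+\sup_{\text{controls}}(\delta-\beta m)\,\mathbb E_sI(\tau_E)\le\zeta+m+T_h(\delta-\beta m)^+ .\qquad\blacksquare
$$

The rest of the proof uses only that $(\delta,0)$ is admissible. In that case $n\le\delta/\beta$, and the lemma becomes

$$
n(g)\le\delta T_h+(1-\beta T_h)\,\frac{n(gh)+n(gh^{-1})}2 . \tag{7}
$$

*Part (a).* Let $\bar n=\sup_gn(g)$. Taking $h=g$ in (7) gives $n(g)\le\delta T_g+(1-\beta T_g)\bar n/2$. The right side is nondecreasing in $T_g$ because $\beta\bar n\le\delta$. Hence $\bar n\le\delta T_G+(1-\beta T_G)\bar n/2$, which rearranges to the claim.

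*Part (b).* Put $x_k=n(g^k)$ and $q=1-\beta T_g\in[0,1)$. Then $x_0=0$, and $x_N=0$ if $N$ is finite. By (7),

$$
x_k\le\delta T_g+\tfrac q2(x_{k-1}+x_{k+1}),\qquad 0<k<N .
$$

Suppose a bounded sequence $y_k$ satisfies the reverse inequality and has the same endpoint values. Then $\sup_k(x_k-y_k)^+\le q\sup_k(x_k-y_k)^+$, so $x_k\le y_k$.

The right side of (4) equals

$$
y_k=\frac\delta\beta\Big(1-\frac{z^k+z^{N-k}}{1+z^N}\Big).
$$

It has the required endpoint values, with $z^0=1$. It satisfies the recursion with equality because $q(1+z^2)=2z$. Applying the same argument to $g^{-1}$ proves (4).

For finite $N$, the sequence $y_k=\delta T_gk(N-k)$ also satisfies the reverse inequality, which gives $D(g)\le(N-1)T_g\delta$. Finally, (4) gives $D(g)\le(1-z)\delta/\beta$, and $(1-z)^2=(1+z^2)\beta T_g\le2\beta T_g$. ∎

### C.2 Proof of Theorem 3.3

*Part (a).* Invariant dynamics have $\varepsilon_b=\varepsilon_\Sigma=0$. By Lemma C.3 below, $(\varepsilon_r,0)$ is admissible, so Section C.1 gives the upper bound.

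Now let $\mathcal A$ be a single point. By invariance and uniqueness in law, $gs_t$ is the diffusion started at $gs$. Thus

$$
u_g(s)=\mathbb E_s\int_0^\infty e^{-\beta t}\big(r(s_t)-r(gs_t)\big)\,dt .
$$

Let $E$ be $g$-displaced and take $r_j=\min\{1,j\operatorname{dist}(\cdot,E^c)\}$. This reward has mismatch at most $1$ under every element of $G$, so $|u_g|\le H_G$. Moreover, $r_j\circ g=0$ on $E$. The strong Markov property gives

$$
H_G\ge u_g(s)\ge\mathbb E_s\int_0^{\tau_E}e^{-\beta t}r_j(s_t)\,dt-H_G\,\mathbb E_se^{-\beta\tau_E}.
$$

Let $j\to\infty$ and write $t_E=\mathbb E_sI(\tau_E)$. Then $H_G\ge t_E-(1-\beta t_E)H_G$, that is, $H_G\ge t_E/(2-\beta t_E)$. Take the supremum over $s,E,g$.

*Part (b).* Choose $\ell>0$ with $1-\beta T=1/\cosh(\kappa\ell)$, and put $P=N\ell$. Take standard Brownian motion on $\mathbb R/P\mathbb Z$, or on $\mathbb R$ if $N=\infty$. Let $G$ be generated by $gs=s+\ell$.

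Every component of a $g$-displaced set is an interval of length at most $\ell$, and an open interval of length $\ell$ is displaced. From its midpoint, $\mathbb Ee^{-\beta\tau}=1/\cosh(\kappa\ell)$. Hence $T_g=T$ and $z=e^{-\kappa\ell}$.

Take $r=\mathbf 1_{(0,P/2)}$. The function $w=V-1/(2\beta)$ is odd about the finite endpoints of this interval, and solves $\beta w-\frac12w''=\frac12$ inside it. Therefore $w(s)=\frac12\varphi_P(2s)$ there, and

$$
V(\theta/2)-V(-\theta/2)=\varphi_P(\theta),\qquad0<\theta<P. \tag{8}
$$

At $\theta=k\ell$, this is the factor in (4). Mollifying $r$ keeps it in $[0,1]$ and mollifies $V$. The resulting problems are in the smooth regime with $\delta=1$, and their values converge uniformly to $V$.

For $N=3$ we have $T_G=T$, and the factor at $k=1$ is

$$
\frac{(1-z)^2}{\beta(1-z+z^2)}=\frac{2T}{1+\beta T}.\qquad\blacksquare
$$

### C.3 Proof of Theorem 4.1 and Corollary 4.2

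We use the Krylov–Safonov estimate [17]; see also [18, Corollary 2.1, Theorem 2.14 and Remark 2.4]. Let $x_t$ be an Itô process in $\mathbb R^d$ with bounded progressively measurable coefficients and covariance at least $\lambda I$. Let $F\subseteq\overline B_R(x_0)$ be closed, with Lebesgue measure $|F|\ge\mu>0$. Then $x_t$ hits $F$ before leaving $B_{2R}(x_0)$ with probability at least $p_1>0$, and its mean exit time from that ball is at most $t_1<\infty$. Both constants depend only on $d,R,\mu,\lambda$ and the coefficient bounds.

Put $c(s)=s$ under (Ell) and $c(s)=e^As$ under (Kin).

**Lemma C.2 (Escape in bounded time).** Under the hypotheses of Theorem 4.1, for each $\rho$ there are $t_0,p>0$ with the following property. If $g$ moves each point of $B=B_1(c(s))$ by at most $\rho$ and $E$ is $g$-displaced, then $\mathbb P_s(\tau_E\le t_0)\ge p$ for every control.

*Proof.* The closed set $F=E^c\cap\overline B_{1+\rho}(c(s))$ contains both $B\setminus E$ and $g(B\cap E)$. Since $g^{-1}$ is $J$-Lipschitz,

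$$
|F|\ge\max\{|B\setminus E|,\ J^{-d}|B\cap E|\}\ge\frac{|B|}{2J^d}=:\mu .
$$

Lift the process to $\mathbb R^d$. The preimage of $F$ in the corresponding Euclidean ball also has measure at least $\mu$.

Under (Ell), the quoted estimate and Markov's inequality give the claim with $t_0=2t_1/p_1$ and $p=p_1/2$.

Under (Kin), let $Z=\exp(-\int_0^1f\cdot dW-\frac12\int_0^1|f|^2dt)$, so that $\mathbb EZ^2\le e^{\|f\|_\infty^2}$. By Girsanov's theorem, under $Z\,d\mathbb P$ the state $s_1$ is Gaussian with mean $c(s)$ and covariance $\int_0^1e^{tA}Qe^{tA^\top}dt$. The rank condition makes this covariance positive definite. Hence $\mathbb E[Z\mathbf 1_F(s_1)]\ge p_0$, where $p_0>0$ depends only on $\mu,\rho,A,\Sigma$. By Cauchy–Schwarz, $\mathbb P(s_1\in F)\ge p_0^2e^{-\|f\|_\infty^2}$. ∎

The lemma is uniform over controls, so it also applies conditionally at stopping times. If $\ell_g\le\rho$, it gives $\mathbb P(\tau_E>jt_0)\le(1-p)^j$, and so $T_g\le t_0/p$. Together with Theorem 3.2, this proves Theorem 4.1.

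For Corollary 4.2, invariance gives $\varepsilon_Q=0$, so the elements of $G$ are uniformly Lipschitz. If $\ell_G<\infty$, then $H_G\le2C_{\ell_G}$ by Theorem 3.3(a).

If $\ell_G=\infty$, then for each $R$ choose $g,s$ with $|gs-s|\ge3R$. Take a Lipschitz reward with values in $[0,1]$ that equals $1$ on $B_R(s)$ and $0$ on $B_R(gs)$. Because the coefficients are bounded, the time $\tau$ needed to move a distance $R$ satisfies $\mathbb Ee^{-\beta\tau}\to0$ as $R\to\infty$, uniformly over states and controls. Thus $V(s)-V(gs)\to1/\beta$, and $H_G\ge1/\beta$. Theorem 3.3(a) gives the reverse inequality. ∎

### C.4 Proof of Theorem 4.3

Since $XX^\top\preceq\Sigma\Sigma^\top$, the vector $\xi=\Sigma^+X$ satisfies $\Sigma\xi=X$ and $|\xi|\le1$. Here $\Sigma^+$ is the pseudoinverse. Fix a control, adjoin an independent scalar Brownian motion $W'$, and write $\xi_t=\xi(s_t,a_t)$. Put

$$
\widetilde W_t=\int_0^t\xi_u\cdot dW_u+\int_0^t\sqrt{1-|\xi_u|^2}\,dW'_u,\qquad\theta_t=\theta-2\widetilde W_t .
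$$

Then $\widetilde W$ is a Brownian motion, $d\langle\theta\rangle_t=4\,dt$, and $d\langle s,\theta\rangle_t=-2X(s_t)\,dt$.

Let $F(s,\theta)=V(g_\theta s)$. The group law gives $\partial_\theta F=X\cdot\nabla_sF$, and hence $\partial_\theta^2F=X\cdot\nabla_s\partial_\theta F$. The Itô drift of $F(s_t,\theta_t)$ is therefore

$$
\mathcal L^{a_t}F+2\partial_\theta^2F-2X\cdot\nabla_s\partial_\theta F=\mathcal L^{a_t}F .
$$

By (3), the process $\int_0^te^{-\beta u}(r-\delta)\,du+e^{-\beta t}F(s_t,\theta_t)$ is a bounded supermartingale. Stop it at the exit time $\tau$ of $\theta_t$ from $(0,P)$. At that time $F=V(s_\tau)$, so

$$
V(g_\theta s)\ge\mathbb E_sM_\tau-\delta\,\mathbb EI(\tau)\ge\mathbb E_sM_\infty-\delta\varphi_P(\theta).
$$

Here $\mathbb EI(\tau)=\varphi_P(\theta)$ because $\theta_t$ has generator $2\partial_\theta^2$. Maximizing over controls gives $n(g_\theta)\le\delta\varphi_P(\theta)$. Replacing $X$ by $-X$ gives the same bound for $n(g_{-\theta})$.

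Finally, $\varphi_P(\theta)\le\mathbb E\tau=\theta(P-\theta)/4$ and $\varphi_P(\theta)\le\kappa\theta/\beta=\theta/\sqrt{2\beta}$. Sharpness follows from (8), with $G$ the full translation group and $X=1$. ∎

### C.5 Proof of Theorem 4.4

We argue for any admissible pair $(\delta,\zeta)$. There are a compact set $K$ and a constant $C_0\ge0$ such that $\mathcal L^a\Psi\le-1+C_0\mathbf 1_K$ for all $a$. The orbits are bounded and the maps are $J$-Lipschitz, so $|gx-x|$ is bounded uniformly in $g$ for $x$ in any bounded set. Lemma C.2 therefore holds with common constants $t_0,p$ for all $g\in G$ and $s\in K$.

Let $E$ be $g$-displaced. Cover the time spent in $K$ by successive intervals of length $t_0$, each starting at the next visit to $K$. During each interval, the process leaves $E$ with conditional probability at least $p$. Hence $\mathbb E\int_0^{\tau_E}\mathbf 1_K(s_t)\,dt\le t_0/p$. Itô's formula, localization and Fatou's lemma give

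$$
\mathbb E_s\big[I(\tau_E)+e^{-\beta\tau_E}\Psi(s_{\tau_E})\big]\le\Psi(s)+C_1,\qquad C_1=C_0t_0/p. \tag{9}
$$

Put $w_g=u_g-\delta\Psi$ and $m=\max\{0,\sup_{g,s}w_g(s)\}<\infty$. Since

$$
w_g(s)+w_g(gs)=w_{g^2}(s)-\delta\Psi(gs)\le m,
$$

the set $E=\{w_g>m/2\}$ is $g$-displaced. At its exit time, $u_g\le m/2+\delta\Psi$. Thus (6) and (9) give $w_g\le m/2+C_1\delta+\zeta$, and so $m\le2(C_1\delta+\zeta)$.

We have shown that $V(s)-V(gs)\le\delta\Psi(s)+2(C_1\delta+\zeta)$. Apply this also to the pair $(g^{-1},gs)$. In the smooth regime $\zeta=0$. ∎

### C.6 Proof of Theorem 5.1

We may assume that $\bar\delta$ is finite.

**Lemma C.3 (Admissibility without smoothness).** Put $\Delta=1/(25L^2)$ and $\zeta=\Delta\varepsilon+\omega(\varepsilon/L)$. Then $(\bar\delta,\zeta)$ is admissible, and $\zeta\le\bar\delta$.

*Proof.* Fix $g,s$, a control and a stopping time $\tau$. Let $y_t=gs_t$, lifted to $\mathbb R^d$, and let $a'_t=ga_t$. Choose the minimizing matrix $O$ in the definition of $\varepsilon_\Sigma$ as a Borel function of $(s,a)$. Then $\widetilde W=\int O\,dW$ is a Brownian motion, and Itô's formula gives

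$$
dy_t=\big(b(y_t,a'_t)+e_t\big)dt+\big(\Sigma(y_t,a'_t)+R_t\big)d\widetilde W_t,
\qquad|e_t|\le\varepsilon_b,\quad\|R_t\|_F\le\varepsilon_\Sigma .
$$

Put $t_j=j\Delta$. Let $x^j$ solve the same equation with $e=R=0$, starting from $y_{t_j}$ at time $t_j$. Set $\rho_j=\sup_{[t_j,t_{j+1}]}|x^j-y|$, and let $\|\cdot\|_j$ be the conditional $L^2$ norm given the past at $t_j$. Doob's inequality gives

$$
\|\rho_j\|_j\le\Delta\big(\varepsilon_b+L\|\rho_j\|_j\big)+2\sqrt\Delta\big(\varepsilon_\Sigma+L\|\rho_j\|_j\big)\le\frac{\varepsilon}{2L}+\frac12\|\rho_j\|_j .
$$

We apply this first with the difference stopped at a finite level, and then let the level tend to infinity. It follows that $\|\rho_j\|_j\le\varepsilon/L$.

Let $\widetilde M_t=\int_0^te^{-\beta u}r(y_u,a'_u)\,du+e^{-\beta t}V(y_t)$. On $\{\tau>t_j\}$, its increment over $[t_j,\tau\wedge t_{j+1}]$ differs from the corresponding increment for $x^j$ by at most $e^{-\beta t_j}(L\Delta\rho_j+\omega(\rho_j))$. By (2), the increment for $x^j$ has nonpositive conditional mean. Jensen's inequality now yields

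$$
\mathbb E\big[\widetilde M_{\tau\wedge t_{j+1}}-\widetilde M_{\tau\wedge t_j}\big]\le\zeta e^{-\beta t_j}\,\mathbb P(\tau>t_j).
$$

Since $\sum_{j\ge0}e^{-\beta t_j}\mathbf 1_{\{\tau>t_j\}}\le1+I(\tau)/\Delta$, summation gives

$$
\mathbb E\widetilde M_\tau\le V(gs)+\zeta+(\zeta/\Delta)\,\mathbb EI(\tau).
$$

Finally, $r(s_t,a_t)\le r(y_t,a'_t)+\varepsilon_r$ and $\bar\delta=\varepsilon_r+\zeta/\Delta$. This proves (5) and $\zeta\le\bar\delta$. ∎

*The value bounds.* Since $n\ge0$, Lemmas C.1 and C.3 give

$$
n(g)\le\tfrac12\big(n(gh)+n(gh^{-1})\big)+\bar\delta(1+T_h).
$$

Taking $h=g$ and then the supremum over $g$ gives $\sup_gn(g)\le2\bar\delta(1+T_G)$.

Next assume $\bar\delta>0$, and put $c=\bar\delta(1+T_g)$ and $c'=\bar\delta(1+1/\beta)$. By the last display, the sequence $n(g^k)+ck^2$ is convex in $k$, and it vanishes at $k=0$. By (6), $n(g^k)\le c'$. Therefore $n(g)\le c'/k+c(k-1)$ for all $k\ge1$. The choice $k=\lceil\sqrt{c'/c}\,\rceil$ gives $n(g)\le2\sqrt{cc'}$. The same holds for $g^{-1}$.

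The extension of Theorem 4.4 follows from Section C.5 and $\zeta\le\bar\delta$.

*Comparison with $\varepsilon_{\mathcal L}$.* By the chain rule, the generator difference in Definition 2.2 equals

$$
\big((\mathcal L^ag)(s)-b(gs,ga)\big)\cdot\nabla f(gs)+\tfrac12\operatorname{tr}\Big[\big(\nabla g\,Q(s,a)\nabla g^\top-Q(gs,ga)\big)\nabla^2f(gs)\Big].
$$

Testing with linear and quadratic polynomials centered at $gs$, multiplied by a fixed cutoff, gives $\varepsilon_b+\varepsilon_Q\le C\varepsilon_{\mathcal L}$.

It remains to bound $\varepsilon_\Sigma$. We use a standard Procrustes estimate (compare [19]) and include its proof. Let $U=\nabla g\,\Sigma(s,a)$ and $Z=\Sigma(gs,ga)$. Multiply $Z$ on the right by an orthogonal matrix so that $Z^\top U$ is symmetric and positive semidefinite. Put $S=U+Z$ and $Y=U-Z$. Then $UU^\top-ZZ^\top=\frac12(SY^\top+YS^\top)$, and $Y^\top S=U^\top U-Z^\top Z$ is symmetric. Hence

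$$
\varepsilon_Q^2\ge\tfrac12\operatorname{tr}(S^\top S\,Y^\top Y)+\tfrac12\operatorname{tr}\big((Y^\top S)^2\big)\ge\tfrac12\operatorname{tr}(S^\top S\,Y^\top Y).
$$

Since $S^\top S\succeq Y^\top Y$ and $Y$ has rank at most $d$, the right side is at least $\|Y\|_F^4/(2d)$. Thus $\varepsilon_\Sigma\le(2d)^{1/4}\sqrt{\varepsilon_Q}$.

If $Q$ has constant rank $k$, then both $U$ and $Z$ have rank $k$, because $\nabla g$ is invertible. Rotate each so that only its first $k$ columns are nonzero, and repeat the argument with these $d\times k$ matrices. Now $S^\top S\succeq Z^\top Z\succeq\lambda I_k$, which gives $\varepsilon_\Sigma\le\sqrt{2/\lambda}\,\varepsilon_Q$. ∎

### C.7 Proof of Theorem 5.2

By the Bellman equation, the discrete form of (2) is a supermartingale under every policy. The same equation at $gs$ gives

$$
r(s,a)+\gamma\int V\circ g\;d\mathsf P(\cdot|s,a)\le V(gs)+\delta .
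$$

So the discrete forms of (5) and (6) hold with $\zeta=0$. Since $\gamma^\tau=1-\beta I(\tau)$, Section C.1 applies with Borel sets in place of open sets. For one action, the lower bound follows as in Section C.2 with $r=\mathbf 1_E$.

Finally, let the model be finite and invariant, with $G=\{e,g\}$. For a displaced set $E$, choose a stationary deterministic policy $\pi$ on $E$ that maximizes $\mathbb E_sI(\tau_E)$ for all $s\in E$. Extend it to $gE$ by $\pi(gs)=g\pi(s)$, and set

$$
r(s,a)=\mathbf 1_E(s)-\tfrac2\beta\,\mathbf 1\{s\in E\cup gE,\ a\ne\pi(s)\}.
$$

The penalty is invariant, so the mismatch is at most $1$. It can always be avoided, so $0\le V\le1/\beta$. A penalized action has negative action value, and therefore $\pi$ is optimal on $E\cup gE$. It follows that

$$
u_g(s)=1+\gamma\int u_g\,d\mathsf P(\cdot|s,\pi(s))\qquad\text{for }s\in E .
$$

Stopping at $\tau_E$ gives $H_G\ge t_E-(1-\beta t_E)H_G$, where $t_E=\mathbb E_s^\pi I(\tau_E)$. Taking the supremum over $s$ and $E$ completes the proof. ∎
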